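# NONPARAMETRIC REGRESSION ON FRACTIONAL BROWNIAN MOTION FROM UNPAIRED SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on a fractional Brownian motion with Hurst index $H_1$, sampled on $[0,1]$, with errors given by the normalized increments of a Hermite process. The regressors and the responses are known only as two unordered samples. Put $\beta_0=(1+H_1)/(2H_1)$. We prove that, almost surely, a function in the Hölder class of order $\beta_0$ is determined within this class, on the range of the path, by the occupation measure and its image under the function. No monotonicity is needed, and the statement fails for every smaller order. When the law of the errors is known and the regression function has a known smoothness $\beta\ge\beta_0$, we obtain an estimator that converges almost surely and uniformly on the range, at a logarithmic rate if $\beta>\beta_0$.

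*Mathematics Subject Classification.* Primary 62G08, 60G22; Secondary 60J55.

*Key words and phrases.* Unlinked regression, fractional Brownian motion, Hermite processes, local time, identifiability, small ball probabilities.

## 1. Introduction

This paper concerns the regression model
$$Y_i=r(B_{i/n})+\varepsilon_i,\qquad \varepsilon_i=n^{H_2}\big(X_{(i+1)/n}-X_{i/n}\big),\qquad 0\le i\le n-1.\tag{1.1}$$
Sued, Torres and Tudor [18] estimate $r$ in this model by kernel smoothing of the pairs $(B_{i/n},Y_i)$. We ask whether the pairs are needed. Our hypotheses are these:

- the regressor $B$ is a fractional Brownian motion with index $H_1\in(0,1)$;
- $X$ is a Hermite process of order $q\ge1$ and index $H_2\in(\frac12,1)$, which need not be independent of $B$;
- $q$ and $H_2$ are known, and hence so is the common law $\pi$ of the errors;
- each sample is sorted before it is observed, so both the pairing and the time order are lost.

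The data are therefore the two empirical measures
$$\mu_n=\frac1n\sum_{i=0}^{n-1}\delta_{B_{i/n}},\qquad \nu_n=\frac1n\sum_{i=0}^{n-1}\delta_{Y_i}.\tag{1.2}$$
The first approximates the occupation measure $\mu$ of $B$. The second approximates $(r_\#\mu)*\pi$, where $r_\#\mu$ is the image of $\mu$ under $r$. The main question is whether $\mu$ and $r_\#\mu$ determine $r$. For a smooth design they do not, because two branches of $r$ that take the same values can be deformed together without changing $r_\#\mu$.

Earlier work on (1.1) and on related cointegration models uses paired data; see [5], [18], [21], and [16] for random sampling times. Regression from unpaired samples has its own literature, under the names unlinked, uncoupled or shuffled regression. The nonparametric results known to us assume that $r$ is monotone in a known direction [3], [7], [8], [15], or that it is the gradient of a convex function [17]. For bounded monotone functions and independent Gaussian errors, the minimax rate is $\log\log n/\log n$ [15]. See also [2] for linear models and [6] for dependent data. The result closest in spirit to ours is finite dimensional: $2d$ unordered noiseless measurements with a random design determine every vector of $\mathbb R^d$ [19].

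We show that the design in (1.1) makes shape constraints unnecessary. The density of $\mu$ is the local time of $B$, a random function of limited smoothness. Each branch of $r$ copies a piece of it into $r_\#\mu$, and sufficiently smooth changes of variable cannot make one piece imitate the others. Let $R=B([0,1])$ and
$$\beta_0=\frac{1+H_1}{2H_1}.\tag{1.3}$$
We prove that the following hold with probability one.

- Any two functions $r,s$ of Hölder class $C^{\beta_0}$ with $r_\#\mu=s_\#\mu$ coincide on $R$. For $1<\beta<\beta_0$, every $r\in C^\beta$ that is not monotone on $R$ shares its image measure with a continuum of functions in $C^\beta$, which depend on the path (Theorem 3.5).
- For $\beta>\beta_0$, the inverse of $r\mapsto r_\#\mu$ is Hölder continuous on each ball of $C^\beta$. The best exponent equals $1-\beta_0/\beta$ up to a factor controlled by $H_1$ (Theorem 3.7).
- If $r\in C^\beta$ for a known $\beta\ge\beta_0$, an estimator based on (1.2) converges to $r$ uniformly on $R$. For $\beta>\beta_0$ its error is at most a power of $\log\log n/\log n$ (Theorem 4.3). We do not claim that this rate is optimal.

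Section 2 collects the facts that we need on local times, Hölder classes and Hermite processes. In Section 3 we prove a nondeterminism property of $\mu$ in the space variable, and deduce identification and stability from it. Section 4 treats the estimator. The letters $c,C$ stand for positive constants whose values may change; in almost sure bounds they may be random.

## 2. Preliminaries: Local Time, Hölder Classes and Hermite Processes

From now on $H=H_1$. The process $B$ is centered Gaussian and $H$-self-similar, with stationary increments and with Hölder paths of every order below $H$. Its covariance is given by
$$\operatorname{Var}\sum_k z_kB_{t_k}=c_H\int_{\mathbb R}\Big|\sum_k z_k(e^{ivt_k}-1)\Big|^2|v|^{-2H-1}dv.\tag{2.1}$$
It is locally nondeterministic [4], [14]: for $0=t_0<t_1<\dots<t_p$,
$$\operatorname{Var}\sum_{i=1}^p w_i(B_{t_i}-B_{t_{i-1}})\ge c_p\sum_{i=1}^p w_i^2(t_i-t_{i-1})^{2H}.\tag{2.2}$$
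The occupation measure $\mu$ has distribution function
$$F(x)=\int_0^1 1_{\{B_t\le x\}}dt,$$
and its continuous density $L=F'$ is the local time [9]. Every open interval that meets $R$ has positive mass, so $\{L>0\}$ is open and dense in $R$.

Write $\|f\|_R=\sup_R|f|$. Let $\mathcal W$ be the Wasserstein distance of order one, which is the $L^1$ distance between distribution functions. Then
$$\Big|\int(r-s)\,d\mu\Big|\le\mathcal W(r_\#\mu,s_\#\mu)\le\|r-s\|_R.\tag{2.3}$$

For $\alpha=k+\alpha'$, with $k\ge0$ an integer and $0<\alpha'\le1$, put
$$\|f\|_{C^\alpha}=\sum_{j\le k}\|f^{(j)}\|_\infty+\sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^{\alpha'}}.$$
Let $\Sigma(\alpha,A)$ be the set of functions on $\mathbb R$ with norm at most $A$. We write $f\in C^\alpha$ if the norm is finite on each compact subinterval of the domain. On such a subinterval, $f$ agrees with a member of some $\Sigma(\alpha,A)$. We use the following standard facts.

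- For $\alpha>1$, the class $C^\alpha$ is stable under composition, and under local inversion where the derivative is nonzero. If $\alpha\ge\max(\eta,1)$, then $\|f\circ g\|_{C^\eta}$ is bounded in terms of $\|f\|_{C^\eta}$ and $\|g\|_{C^\alpha}$.
- If $\Delta f(x)=f(x+\ell)-f(x)$ and $j\ge\alpha$ is an integer, then $|\Delta^jf|\le C\|f\|_{C^\alpha}\ell^\alpha$.
- $\Sigma(\alpha,A)$ is compact for locally uniform convergence. For the uniform norm on a fixed bounded interval, each of its subsets contains a $\rho$-net $\mathcal N$ with
$$\log|\mathcal N|\le C\rho^{-1/\alpha},\tag{2.4}$$
where $C$ does not depend on the subset or on $\rho$ [20, Theorem 2.7.1].

The next lemma is classical (see [4], [9]). We recall Berman's argument because we need derivatives of higher order.

**Lemma 2.1.** *Almost surely, $\|F\|_{C^\alpha}<\infty$ for every $\alpha<\beta_0$.*

*Proof.* Let $L_j$ be the Littlewood–Paley block of $\mu$ at frequencies $|v|\asymp2^j$. Fix $0<\eta<\beta_0-1$ and an even integer $p$. Expand the $p$th power of $L_j^{(k)}(x)$ by Fourier inversion, order the $p$ times, and apply (2.2). Integrating over the times gives
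$$\mathbf E|L_j^{(k)}(x)|^p\le C2^{jkp}\int_{|v_1|,\dots,|v_p|\asymp2^j}\ \prod_{i=1}^p(1+|w_i|)^{-1/H}\,dv,$$
where $w_i=v_i+\dots+v_p$ and $w_{p+1}=0$. On the domain of integration, $2^j\le C(1+|w_i|)(1+|w_{i+1}|)$. Since $2\eta-1/H<-1$, the right side is at most $C2^{jp(k-\eta)}$.

The Sobolev inequality on intervals of length $2^{-j}$ now bounds the $L^p(\Omega)$ norm of $\sup_{|x|\le T}|L_j^{(k)}(x)|$ by $C2^{j(k-\eta+1/p)}$. By interpolation, $\sum_jL_j$ converges almost surely in $C^{\eta'}([-T,T])$ for $\eta'<\eta-1/p$. The low frequency block is smooth and $L$ has compact support, so the lemma follows. □

**Definition 2.2.** Let $\lambda=(1-H_2)/q$ and let $W$ be a two-sided Wiener process. The *Hermite process* is, in law,
$$X_t=c_{q,H_2}\int_{\mathbb R^q}\Big(\int_0^t\prod_{j=1}^q(s-y_j)_+^{-\frac12-\lambda}ds\Big)dW_{y_1}\cdots dW_{y_q},\qquad \mathbf EX_1^2=1.\tag{2.5}$$

This has the same law as the process used in [18]; see [13]. It is $H_2$-self-similar with stationary increments, and its paths are Hölder of every order below $H_2$. In particular, $\pi$ is the law of $X_1$.

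We will also use hypercontractivity [10, Chapter 5]. If $G$ lies in the sum of the Wiener chaoses of order at most $k$, then
$$\|G\|_{L^p}\le p^{k/2}\|G\|_{L^2},\qquad p\ge2.\tag{2.6}$$

## 3. The Identification of the Regression Function

This section involves only the regressor. We first show that the averages of $F$ over many small intervals cannot be predicted accurately from the values of $F$ elsewhere. We then show that an identity $r_\#\mu=s_\#\mu$ with $r\ne s$ would supply such a prediction. To treat all pairs $(r,s)$ at once, we compare a small ball probability with a metric entropy, a comparison familiar from [12].

### 3.1. The fluctuations of the occupation measure

Fix a nonzero smooth function $\varphi$ with support in $(0,1)$ and $0\le\varphi\le1$. For an integer $N\ge1$ put $h=N^{-H}$. The following decomposition rests on the Fourier argument that Pitt [14] used for local nondeterminism.

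**Lemma 3.1.** *There is $c_0\in(0,1]$ such that, for every $N$, the process $B$ on $[0,1]$ has the law of*
$$\widetilde B_t+c_0h\sum_{j=0}^{N-1}\xi_j\varphi(Nt-j),\tag{3.1}$$
*where $\widetilde B$ is a continuous Gaussian process and the $\xi_j$ are independent standard normal variables, independent of $\widetilde B$.*

*Proof.* Let $g=\sum_ja_j\varphi(\cdot-j)$ with $\sum_j a_j^2=1$. The summands have disjoint supports and $|v|^{2H+1}\le1+v^4$, so
$$\int|\hat g(v)|^2|v|^{2H+1}dv\le C.$$
Since $g(0)=0$, Fourier inversion, the Cauchy–Schwarz inequality and (2.1) give
$$\Big(\sum_kz_kg(t_k)\Big)^2\le C\operatorname{Var}\sum_kz_kB_{t_k}.$$
Maximize over $(a_j)$, replace $t_k$ by $Nt_k$, and use self-similarity. This yields
$$h^2\sum_j\Big(\sum_kz_k\varphi(Nt_k-j)\Big)^2\le C\operatorname{Var}\sum_kz_kB_{t_k}.$$
If $c_0^2\le1/C$, the covariance of $B$ minus that of the second term in (3.1) is therefore nonnegative definite. Take it as the covariance of $\widetilde B$. Kolmogorov's criterion gives a continuous version. □

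Let $K>6$ and $\ell=Kh$. Consider disjoint nonrandom open intervals $Q_1,\dots,Q_M$ of length $\ell$, called *cells*. Let $U$ be their union and $U'$ the union of their middle thirds, and put
$$F_k=\int_{Q_k}F(x)\,dx.$$
A *predictor* is a random vector $V=(V_1,\dots,V_M)$ that is a measurable function of $(F(x))_{x\notin U}$.

**Proposition 3.2.** *For every $u>0$ there are $p,n_0>0$, depending only on $u$ and $H$, with the following property. Let $m,A>0$ with $Nm/M\ge n_0$, and let $\mathcal V$ be a fixed finite family of predictors. Consider the event that $\mu(U')\ge m$, that $\sup L\le A$, and that for some $V\in\mathcal V$ fewer than $pm/(A\ell)$ indices $k$ satisfy*
$$|F_k-V_k|>uh\sqrt{\frac{m}{NM}}.\tag{3.2}$$
*The probability of this event is at most*
$$\frac Cm e^{-cK^2}+Me^{-cNm/M}+|\mathcal V|\,e^{-pm/(A\ell)},\tag{3.3}$$
*where $c,C$ depend only on $H$.*

*Proof.* We may assume that $B$ equals (3.1). Let $T_j=[j/N,(j+1)/N]$. Let $J_k^0$ be the set of $j$ such that the closed $h$-neighborhood of $\widetilde B(T_j)$ lies in $Q_k$. Put
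$$J_k=\{j\in J_k^0:|\xi_j|\le1\},\qquad J=\bigcup_kJ_k.$$
Call the cell $Q_k$ *rich* if $|J_k|\ge Nm/(8M)$.

*Step 1: there are many rich cells.* Call $j$ *bad* if $\operatorname{osc}_{T_j}B+h|\xi_j|>\ell/6$. By scaling and the Gaussian tail of $\operatorname{osc}_{[0,1]}B$, each $j$ is bad with probability at most $Ce^{-cK^2}$. By Markov's inequality, the bad intervals $T_j$ have total length at most $m/2$, except with probability $Cm^{-1}e^{-cK^2}$.

Suppose that this holds, that $\mu(U')\ge m$ and that $\sup L\le A$. Let $\tau_k$ be the time that $B$ spends in the middle third of $Q_k$ during intervals that are not bad. If $B$ visits this middle third during such an interval $T_j$, then $j\in J^0_k$, because $\ell/6+h<\ell/3$. Hence
$$\tau_k\le|J_k^0|/N,\qquad \tau_k\le A\ell,\qquad \sum_k\tau_k\ge m/2.$$
The cells with $\tau_k<m/(4M)$ contribute at most $m/4$ to this sum. So at least $m/(4A\ell)$ cells have $|J_k^0|\ge Nm/(4M)$.

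Given $\widetilde B$, the variable $|J_k|$ is binomial with $|J_k^0|$ trials and success probability above $2/3$. By Hoeffding's inequality, every cell with $|J_k^0|\ge Nm/(4M)$ is rich, except with probability $Me^{-cNm/M}$. This accounts for the first two terms of (3.3).

*Step 2: the cells are conditionally independent.* Let $\mathcal G$ be generated by $\widetilde B$, the set $J$ and the variables $\xi_j$ with $j\notin J$. The sets $J_k$ are $\mathcal G$-measurable. Given $\mathcal G$, the $\xi_j$ with $j\in J$ are independent standard normal variables conditioned to lie in $[-1,1]$.

For $j\in J_k$, the path stays in $Q_k$ during $T_j$ whatever the value of $\xi_j\in[-1,1]$. Thus $F(x)$ is $\mathcal G$-measurable for $x\notin U$, and so is every predictor. Moreover,
$$F_k=\int_0^1\chi_k(B_t)\,dt,\qquad \chi_k(y)=\operatorname{Leb}\big(Q_k\cap[y,\infty)\big).$$
The function $\chi_k$ has slope $-1$ on $Q_k$ and is constant on every other cell. With $c_1=c_0\int\varphi$, we obtain
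$$F_k-V_k=G_k-\frac{c_1h}{N}\sum_{j\in J_k}\xi_j,\tag{3.4}$$
where $G_k$ is $\mathcal G$-measurable. The sets $J_k$ are disjoint, so the variables (3.4) are independent given $\mathcal G$.

*Step 3: the prediction fails in many rich cells.* Let $S_n$ be a sum of $n$ independent truncated normal variables as above. By symmetry and the central limit theorem, there are $p_0,n_0>0$ such that, for all $z\in\mathbb R$ and $n\ge n_0/8$,
$$\mathbf P\big(|z+S_n|>u\sqrt{8n}/c_1\big)\ge\mathbf P\big(S_n>u\sqrt{8n}/c_1\big)\ge p_0.$$
By (3.4), each rich cell satisfies (3.2) with conditional probability at least $p_0$.

Suppose that there are at least $m/(4A\ell)$ rich cells, which is an event in $\mathcal G$. By Chernoff's bound, at least $p_0m/(8A\ell)$ of them satisfy (3.2), except with conditional probability $e^{-p_0m/(32A\ell)}$. Take $p=p_0/32$ and sum over $\mathcal V$. □

### 3.2. The critical smoothness

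We now show that no piece of $F$ can be assembled from smooth reparametrizations of other pieces.

**Proposition 3.3.** *Almost surely, there is no relation*
$$F=\phi_0+\sum_{j=1}^d\sigma_j\,F\circ\phi_j\quad\text{on }I\tag{3.5}$$
*in which $I\subset R$ is a nonempty open interval, $d\ge0$, $\sigma_j=\pm1$, the functions $\phi_0,\dots,\phi_d$ are of class $C^{\beta_0}$ on $I$, and $\phi_j(I)\cap I=\emptyset$ for $j\ge1$.*

*Proof.* Put $\eta=(\beta_0-1)/2$. By Lemma 2.1, $\|L\|_{C^\eta}<\infty$. A relation (3.5) persists on subintervals, and $\{L>0\}$ is dense in $R$. By a countable union we may therefore fix a bounded interval $I$ with rational endpoints, the number $d$, the signs and an integer $A$. It suffices to show that the following event $E$ has outer probability zero:

- $L\ge1/A$ on $I$ and $\|L\|_{C^\eta}\le A$;
- (3.5) holds for some $\phi_0,\dots,\phi_d\in\Sigma(\beta_0,A)$ with $\phi_j(I)\cap I=\emptyset$ for $j\ge1$.

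Fix $K>6$, let $N$ be large, and put $k_0=\lceil\beta_0\rceil$. Place $M=\lfloor|I|/((2k_0+1)\ell)\rfloor$ cells in $I$, each followed by a gap of length $2k_0\ell$ inside $I$. On $E$,
$$\mu(U')\ge \frac{M\ell}{3A}\ge m:=\frac{|I|}{6A(2k_0+1)}.$$

Inside $\{\phi\in\Sigma(\beta_0,A):\phi(I)\cap I=\emptyset\}$, choose an $\ell^{1+\eta}$-net $\mathcal N$ for the uniform norm on $I$. For $(\psi_1,\dots,\psi_d)\in\mathcal N^d$ define $V$ by
$$F_k-V_k=\int_{Q_k}\Delta^{2k_0}\Big(F-\sum_{j=1}^d\sigma_jF\circ\psi_j\Big)(x)\,dx,\tag{3.6}$$
where the differences have step $\ell$. Apart from the term $F_k$, the right side involves $F$ only in the gaps and outside $I$. So $V$ is a predictor. By (2.4), the family $\mathcal V$ of these predictors satisfies
$$\log|\mathcal V|\le C\ell^{-(1+\eta)/\beta_0}=o(1/\ell).$$

On $E$, choose $\psi_j\in\mathcal N$ within $\ell^{1+\eta}$ of $\phi_j$, and write
$$F\circ\phi_j-F\circ\psi_j=(\phi_j-\psi_j)\,\Gamma_j,\qquad \Gamma_j=\int_0^1L\circ\big(\psi_j+v(\phi_j-\psi_j)\big)\,dv.$$
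Here $\|\Gamma_j\|_{C^\eta}\le C$. By the Leibniz rule, the difference of order $2k_0$ of this product at $x\in Q_k$ is a linear combination of the terms
$$\Delta^i(\phi_j-\psi_j)(x)\cdot\Delta^{2k_0-i}\Gamma_j(x+i\ell),\qquad0\le i\le2k_0.$$
If $i\ge k_0$, the first factor is $O(\ell^{\beta_0})$ and the second is bounded. If $i<k_0$, the first is $O(\ell^{1+\eta})$ and the second is $O(\ell^\eta)$. Since $1+2\eta=\beta_0$, every term is $O(\ell^{\beta_0})$. The same bound holds for $\Delta^{2k_0}\phi_0$. By (3.5) and (3.6), on $E$ some $V\in\mathcal V$ satisfies
$$\max_k|F_k-V_k|\le C(Kh)^{\beta_0+1}.$$

On the other hand, $N=h^{-1/H}$ and $M\le|I|/h$, so
$$h\sqrt{m/(NM)}\ge\sqrt{m/|I|}\;h^{\beta_0+1}.$$
We can thus choose $u$, depending on $K$ but not on $N$, so that no index satisfies (3.2) for this $V$. Also $Nm/M\ge cN^{1-H}$. For large $N$, Proposition 3.2 therefore bounds the outer probability of $E$ by (3.3). Letting $N\to\infty$ leaves $Cm^{-1}e^{-cK^2}$, which tends to zero as $K\to\infty$. □

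Below the critical smoothness, $F$ itself can serve as a change of variable.

**Lemma 3.4.** *Let $\beta>1$ and suppose that $F\in C^\beta$. If $r\in C^\beta$ is not monotone on $R$, there is a continuum of functions $s\in C^\beta$, pairwise distinct on $R$, with $s_\#\mu=r_\#\mu$.*

*Proof.* Replacing $r$ by $-r$ if necessary, we find $x_1<x_2<x_3$ in $R$ with $r(x_2)>\max(r(x_1),r(x_3))$. By Sard's theorem, some regular value of $r$ lies strictly between the two sides of this inequality. On an open interval $O$ around it, $r$ has an increasing local inverse $\psi_1$ with values in $(x_1,x_2)$ and a decreasing local inverse $\psi_2$ with values in $(x_2,x_3)$.

After passing to a subinterval of $O$, we have $L>0$ on $\psi_1(O)\cup\psi_2(O)$. Then $F$ is a $C^\beta$ diffeomorphism on each of these two intervals. Take a nonzero $\zeta\in C_c^\infty(O)$. For small $|t|$, the maps
$$\psi_i^t=F^{-1}\circ(F\circ\psi_i+t\zeta),\qquad i=1,2,$$
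are $C^\beta$ diffeomorphisms from $O$ onto $\psi_i(O)$, and they equal $\psi_i$ outside the support of $\zeta$.

Let $s_t=(\psi_i^t)^{-1}$ on $\psi_i(O)$ and $s_t=r$ elsewhere. These functions belong to $C^\beta$ and are pairwise distinct on $R$. The image under $s_t$ of the restriction of $\mu$ to $\psi_1(O)\cup\psi_2(O)$ has density $(F\circ\psi_1^t-F\circ\psi_2^t)'$, which does not depend on $t$. □

We can now state the main result.

**Theorem 3.5.** *With probability one, both of the following hold.*

1. *For all $r,s\in C^{\beta_0}$, the equality $r_\#\mu=s_\#\mu$ implies that $r=s$ on $R$.*
2. *For every $\beta\in(1,\beta_0)$ and every $r\in C^\beta$ that is not monotone on $R$, the equation $s_\#\mu=r_\#\mu$ has a continuum of solutions $s\in C^\beta$ that are pairwise distinct on $R$.*

*Proof.* Part 2 follows from Lemmas 2.1 and 3.4. For part 1, suppose that $r_\#\mu=s_\#\mu$ and that $r-s$ is not identically zero on $R$. By (2.3), $r-s$ vanishes somewhere on $R$, so $(r-s)^2$ is not constant there. Hence some interior point $x_0$ of $R$ has
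$$r(x_0)\ne s(x_0),\qquad r'(x_0)\ne s'(x_0).$$
Exchanging $r$ and $s$ if necessary, assume that $r'(x_0)\ne0$.

These conditions persist near $x_0$. By Sard's theorem for $C^1$ functions of one variable, we can move $x_0$ slightly so that $y_0=r(x_0)$ is a regular value of both functions and is not one of their values at the endpoints of $R$.

For $y$ near $y_0$, the sets $R\cap\{r\le y\}$ and $R\cap\{s\le y\}$ are then finite unions of intervals. Their endpoints are endpoints of $R$ or values at $y$ of the local inverses $\psi_0,\dots,\psi_d$ of $r$ and $s$. We label these so that $\psi_0$ is the inverse of $r$ at $x_0$. The equality $\mu(r\le y)=\mu(s\le y)$ becomes
$$\sum_{j=0}^d\pm F(\psi_j(y))=\text{constant}.$$
Since $s(x_0)\ne y_0$, we have $\psi_j(y_0)\ne x_0$ for $j\ge1$. Put $y=r(x)$ and $\phi_j=\psi_j\circ r$ for $j\ge1$. On a small interval around $x_0$ this gives a relation (3.5) with constant $\phi_0$, which Proposition 3.3 excludes. □

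**Example 3.6.** For Brownian motion the critical smoothness is $3/2$. The class of functions with a Lipschitz derivative is identified, in the sense of part 1, exactly when $H_1\ge1/3$. A smoother regressor thus requires less of $r$, because its local time is rougher.

### 3.3. Stability above the critical smoothness

For $\beta>\beta_0$, put $\kappa=\min(\beta-1,1)$ and
$$\theta_0=\Big(1-\frac{\beta_0}{\beta}\Big)\Big(1+\frac{\beta_0+3/2}{\kappa H}\Big)^{-1}.\tag{3.7}$$
The second factor is bounded below by a positive number that depends only on $H$.

**Theorem 3.7.** *Let $\beta>\beta_0$ and $0<\theta<\theta_0$. Almost surely, for every $A>0$ there is a finite random $C$ such that*
$$\|r-s\|_R\le C\,\mathcal W(r_\#\mu,s_\#\mu)^\theta\qquad\text{for all }r,s\in\Sigma(\beta,A).\tag{3.8}$$
*If instead $\beta\ge\beta_0$ and $\theta>1-\beta_0/\beta$, then almost surely (3.8) fails for all $A,C>0$.*

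*Proof.* For the first assertion, choose $H'<H$ so close to $H$ that, with $b=1/(\kappa H')$,
$$1-H'<\frac{1-H}{H},\qquad \frac1\theta\Big(1-\frac{\beta_0}\beta\Big)>1+b\Big(\beta_0+\frac32\Big).$$
The second inequality allows us to choose $a$ with
$$a-b>\frac1{\theta\beta},\qquad 1+\frac{3b}2+a\beta_0<\frac1\theta.\tag{3.9}$$

It suffices to fix an integer $A$ and work on the event
$$\Omega_A=\big\{\sup L\le A,\ \ |B_t-B_{t'}|\le A|t-t'|^{H'}\text{ for all }t,t'\in[0,1]\big\},$$
since these events increase to an event of probability one. On $\Omega_A$ we have $R\subset[-A,A]$. Also, every interval $I\subset R$ satisfies $\mu(I)\ge(|I|/A)^{1/H'}$, because the path crosses it. Let $\delta$ tend to zero along the powers of $1/2$.

*Step 1: reduction to one branch.* Let $r,s\in\Sigma(\beta,A)$ satisfy $\|r-s\|_R\ge\delta$ and $\mathcal W(r_\#\mu,s_\#\mu)<\delta/2$. By (2.3), $|r-s|<\delta/2$ somewhere on $R$. Hence $|R|\ge\delta/(4A)$, and the mean value theorem gives $x_0\in R$ with
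$$|r(x_0)-s(x_0)|\ge\delta/2,\qquad |r'(x_0)-s'(x_0)|\ge\delta/(4A).$$
Exchanging the functions if necessary, assume that $|r'(x_0)|\ge\delta/(8A)$.

Put $w=c_2\delta^{1/\kappa}$, where $c_2>0$ is small in terms of $A$ and $\beta$. Some grid interval $I=(iw,(i+1)w)$ lies in $R\cap[x_0-2w,x_0+2w]$. Since $r'$ is $\kappa$-Hölder and $r,s$ are Lipschitz,
$$|r'|\ge\frac{\delta}{16A}\ \text{ on }I,\qquad r(I)\cap s(I)=\emptyset.\tag{3.10}$$
For each grid interval $I\subset[-A,A]$, let $\mathcal C_I$ be the nonrandom set of pairs in $\Sigma(\beta,A)^2$ that satisfy (3.10).

*Step 2: each pair gives a predictor.* Fix $(r,s)\in\mathcal C_I$, write $I=(x_-,x_+)$, and let $x\in I$. By (3.10):

- the mass of $I\cap\{r\le r(x)\}$ is $F(x)-F(x_-)$ or $F(x_+)-F(x)$;
- the mass of $I\cap\{s\le r(x)\}$ is $0$ or $F(x_+)-F(x_-)$.

Therefore
$$\mu(r\le r(x))-\mu(s\le r(x))=\pm\big(F(x)-G(x)\big),$$
where $G$ depends on the path only through the values of $F$ outside $I$. For any family of cells in $I$, the numbers $V_k=\int_{Q_k}G$ form a predictor. The change of variable $y=r(x)$ gives
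$$\mathcal W(r_\#\mu,s_\#\mu)\ge\frac\delta{16A}\int_I|F-G|\ge\frac\delta{16A}\sum_k|F_k-V_k|.\tag{3.11}$$

*Step 3: the union bound.* Take $N=\lceil\delta^{-a/H}\rceil$, $K=\log(1/\delta)$ and $u=1$. Then $h\asymp\delta^a$, and $\ell=o(w)$ because $a>b>1/\kappa$.

Consider three grids of mesh $\ell$, shifted from one another by $\ell/3$, and keep the cells of each that lie in $I$. The middle thirds of these three families cover the middle third of $I$, up to finitely many points. So on $\Omega_A\cap\{I\subset R\}$ one family has
$$\mu(U')\ge m:=\tfrac13\big(w/(3A)\big)^{1/H'}\asymp\delta^b.$$
Each family has $M\le w/\ell$ cells. Hence
$$Nm/M\ge c\,\delta^{-a(1-H)/H+b(1-H')},$$
and the exponent is negative by the choice of $H'$.

Put $\rho=\delta^{1/\theta}$. Choose a $\rho$-net inside $\mathcal C_I$ for the uniform norm on $[-A,A]$, and let $\mathcal V$ be the corresponding family of predictors. By (2.4),
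$$\log|\mathcal V|\le C\delta^{-1/(\theta\beta)},\qquad\text{whereas}\qquad m/\ell=\delta^{-(a-b)+o(1)}.$$
By (3.9), all three terms of (3.3) are smaller than any power of $\delta$. This remains true after summing over the three families and the $O(1/w)$ intervals $I$.

We apply the Borel–Cantelli lemma and (3.11). Almost surely on $\Omega_A$, for all small $\delta$, all grid intervals $I\subset R$ and all pairs in the net of $\mathcal C_I$,
$$\mathcal W(r_\#\mu,s_\#\mu)\ge c\,\delta\,\frac m\ell\,h\sqrt{\frac m{NM}}\ge\frac cK\,\delta\,m^{3/2}h^{\beta_0}\ge3\rho.$$
The second inequality uses $M\le1/h$, and the third uses (3.9). By (2.3), the distance is then at least $\rho$ for every pair in $\mathcal C_I$.

Together with Step 1, this shows that for all small dyadic $\delta$,
$$\|r-s\|_R\ge\delta\quad\text{implies}\quad\mathcal W(r_\#\mu,s_\#\mu)\ge\delta^{1/\theta}.$$
Since $\|r-s\|_R\le2A$, (3.8) follows.

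*Step 4: the second assertion.* Choose $\alpha\in(1,\beta_0)$ with $\theta>1-\alpha/\beta$. Let $F^t$ be the convolution of $F$, at scale $t$, with a smooth compactly supported kernel of order at least $\alpha$. By Lemma 2.1,
$$\|F^t-F\|_\infty\le Ct^\alpha,\qquad\|F^t\|_{C^\beta}\le Ct^{\alpha-\beta}.$$
For small $c$, the functions $r=ct^{\beta-\alpha}F^t$ and $s=ct^{\beta-\alpha}(1-F^t)$ lie in $\Sigma(\beta,A)$, and $\|r-s\|_R\sim ct^{\beta-\alpha}$ as $t\to0$. Both $F$ and $1-F$ map $\mu$ to the uniform law on $[0,1]$. Hence (2.3) gives $\mathcal W(r_\#\mu,s_\#\mu)\le Ct^\beta$, which contradicts (3.8) for small $t$. □

*Remark 3.8.* The threshold $\beta_0$ is exact for the injectivity of $r\mapsto r_\#\mu$ along a given path. The competing functions in Lemma 3.4 depend on that path. We do not decide whether, for some $\beta<\beta_0$, a nonrandom $r\in C^\beta$ could still be recovered by exploiting its independence from $B$.

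## 4. The Estimator and Its Consistency

We remove the errors by matching moments, following the analysis of the monotone case in [15]. Here the errors are dependent, and for $q\ge3$ they have no exponential moments.

Fix $\beta\ge\beta_0$, so that $H\ge1/(2\beta-1)$, and put
$$\gamma=\frac18\min\Big(\lambda,\frac1{2\beta-1}\Big).$$
For large $n$, let $k_n$ be the largest even integer $k$ with $k^{(q+1)k}\le n^{\gamma/2}$. Then
$$k_n\asymp\frac{\log n}{\log\log n},\qquad k_n^{qk_n/2}\le n^{\gamma/4},\qquad C^{k_n}=n^{o(1)}\ \text{ for each fixed }C.\tag{4.1}$$
For a candidate function $s$, define
$$d_n(s)=\max_{1\le k\le k_n}\Big|\int y^k\,d\nu_n-\int y^k\,d\big((s_\#\mu_n)*\pi\big)\Big|.$$

Let $\hat A$ be the least positive integer such that some $s\in\Sigma(\beta,\hat A)$ has $d_n(s)<n^{-\gamma}$. Let $\hat r_n$ be the first such $s$ in a fixed dense sequence of $\Sigma(\beta,\hat A)$, and put $\hat r_n=0$ if no such integer exists. The estimator uses only the data (1.2) and the numbers $\beta,q,H_2$.

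For the proofs, split $\{0,\dots,n-1\}$ into blocks of consecutive indices, with lengths between $\sqrt n$ and $2\sqrt n$.

**Lemma 4.1.** *Almost surely, for all large $n$, every block $\mathcal B$ and every $k\le k_n$,*
$$\Big|\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\varepsilon_i^k-\mathbf EX_1^k\Big|\le n^{-3\gamma/2}.\tag{4.2}$$

*Proof.* For fixed $n$, the errors have the joint law of the variables $Z_i=X_{i+1}-X_i$. We localize the kernel, in the spirit of [1]. Let $l=\lceil n^{1/4}\rceil$, and obtain $Z_i'$ from $Z_i$ by restricting all the variables $y_j$ in (2.5) to $(i-l,\infty)$. The sequence $(Z_i')$ is stationary, $\|Z'_i\|_{L^2}\le1$, and terms more than $l$ apart are independent. Since $2\lambda(q-1)<1$, the isometry for multiple integrals gives
$$\|Z_i-Z_i'\|_{L^2}^2\le C\int_l^\infty v^{-1-2\lambda}dv\int_0^1\!\!\int_0^1|s-s'|^{-2\lambda(q-1)}ds\,ds'\le Cl^{-2\lambda}.$$
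Hölder's inequality and (2.6) then yield
$$\|Z_i^k-(Z_i')^k\|_{L^2}\le Ck(2k)^{qk/2}l^{-\lambda},\qquad\|(Z_i')^k\|_{L^2}\le(2k)^{qk/2}.$$

By (4.1), the centered average in (4.2) therefore has $L^2$ norm at most
$$Ck(2k)^{qk/2}\Big(l^{-\lambda}+\sqrt{l/|\mathcal B|}\Big)\le n^{-7\gamma/4+o(1)}.$$
It lies in the sum of the chaoses of order at most $qk_n$. By (2.6) and (4.1), the same bound holds in $L^p$ for each fixed $p$. Thus (4.2) fails for a given pair $(\mathcal B,k)$ with probability at most $n^{-p\gamma/4+o(1)}$. Take $p$ large, sum over blocks and over $k$, and apply the Borel–Cantelli lemma. □

**Lemma 4.2.** *Almost surely, for every $A\ge1$ and all large $n$, we have $d_n(r)<n^{-\gamma}$ whenever the data are generated by a function $r\in\Sigma(\beta,A)$.*

*Proof.* The $k$th difference in $d_n(r)$ equals
$$\sum_{j=1}^k\binom kj\frac1n\sum_{i=0}^{n-1}r(B_{i/n})^{k-j}\big(\varepsilon_i^j-\mathbf EX_1^j\big).$$
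Replace $r(B_{i/n})^{k-j}$ by its value at the start of the block that contains $i$. By (4.2), the resulting expression is at most $(2A)^kn^{-3\gamma/2}$ in absolute value.

It remains to bound the cost of this replacement. The oscillation of $B$ over a block is at most $Cn^{-H/4}\le Cn^{-2\gamma}$. Since $k_n$ is even, $|y|^j\le1+y^{k_n}$ for $j\le k_n$. So (2.6), (4.1) and (4.2) give
$$\frac1n\sum_i|\varepsilon_i^j-\mathbf EX_1^j|\le Cn^{\gamma/4}.$$
The cost is thus at most $Ck(2A)^kn^{-7\gamma/4}$. By (4.1), $d_n(r)\le n^{-3\gamma/2+o(1)}$, uniformly in $r\in\Sigma(\beta,A)$. □

**Theorem 4.3.** *Let $\beta\ge\beta_0$, and let $\hat r_n$ be computed from the unordered samples (1.2) with $\beta,q,H_2$ known. There is an event of probability one on which, for every $r\in C^\beta$,*
$$\sup_{x\in R}|\hat r_n(x)-r(x)|\longrightarrow0.$$
*If $\beta>\beta_0$, then on this event, for every $0<\theta<\theta_0$,*
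$$\sup_{x\in R}|\hat r_n(x)-r(x)|=O\bigg(\Big(\frac{\log\log n}{\log n}\Big)^{\theta}\bigg).$$
*Both statements hold uniformly over each ball $\Sigma(\beta,A)$.*

*Proof.* The data depend only on the restriction of $r$ to $R$, so we may assume that $r\in\Sigma(\beta,A)$ for an integer $A$. By Lemma 4.2, for large $n$ we have $\hat A\le A$, and hence $\hat r_n\in\Sigma(\beta,A)$. Moreover, the first $k_n$ moments of $((\hat r_n)_\#\mu_n)*\pi$ and $(r_\#\mu_n)*\pi$ differ by at most $2n^{-\gamma}$.

Let $D_k$ be the difference of the $k$th moments of $(\hat r_n)_\#\mu_n$ and $r_\#\mu_n$, and put $\Lambda=k_n^{1+q/2}$. By (2.6),
$$\binom kj\mathbf E|X_1|^{k-j}\le\Lambda^{k-j},\qquad j\le k\le k_n.$$
The binomial formula therefore gives
$$|D_k|\le2n^{-\gamma}+\sum_{j=1}^{k-1}\Lambda^{k-j}|D_j|.$$
By induction, $|D_k|\le2n^{-\gamma}(2\Lambda)^k\le n^{-\gamma/2+o(1)}$ for $k\le k_n$.

We now use [11, Proposition 1]. If the first $k$ moments of two laws on $[-1,1]$ differ by a vector of Euclidean norm $\epsilon$, their Wasserstein distance is at most $C/k+C3^k\epsilon$. Rescaling by $A$ gives
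$$\mathcal W\big((\hat r_n)_\#\mu_n,r_\#\mu_n\big)\le C/k_n.$$
For $s\in\Sigma(\beta,A)$, coupling $B_t$ with $B_{\lfloor nt\rfloor/n}$ gives $\mathcal W(s_\#\mu_n,s_\#\mu)\le Cn^{-H/2}$. Hence
$$\mathcal W\big((\hat r_n)_\#\mu,r_\#\mu\big)\le C\,\frac{\log\log n}{\log n}.$$

If $\beta>\beta_0$, we conclude by Theorem 3.7, applied along a sequence $\theta\uparrow\theta_0$. If $\beta=\beta_0$, the restrictions to $R$ of the functions in $\Sigma(\beta_0,A)$ form a compact set. On this set the map $s\mapsto s_\#\mu$ is continuous by (2.3) and injective by Theorem 3.5. Its inverse is therefore uniformly continuous, which gives the convergence. □

*Remark 4.4.* The logarithm comes from the deconvolution step. Suppose that the responses can be grouped into batches of about $k$ consecutive observations, while the regressors remain unordered. The errors telescope within each batch. Let $\bar\nu_n$ be the empirical law of the batch means, weighted by batch size. The Hölder continuity of $B$ and $X$ gives, almost surely,
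$$\mathcal W(\bar\nu_n,r_\#\mu)\le n^{o(1)}\big((k/n)^{H_1}+k^{H_2-1}\big).$$
Take $k\asymp n^{H_1/(1+H_1-H_2)}$, and let $r\in\Sigma(\beta,A)$ with $\beta>\beta_0$. By Theorem 3.7, a minimizer of $\mathcal W(s_\#\mu_n,\bar\nu_n)$ over this ball has error $O(n^{-\theta H_1(1-H_2)/(1+H_1-H_2)})$ on $R$, for every $\theta<\theta_0$. This procedure does not use the law $\pi$.
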